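# Gaussian Rate-Distortion-Perception Coding and the Optimality of Gaussian Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quadratic Gaussian rate-distortion-perception coding with limited common randomness and i.i.d. reconstruction, Xie et al. showed that the known bounds are loose if the perception constraint is weak enough and, for the upper bounds, the rate is low enough. This paper determines exactly when each bound is tight. Under the squared Wasserstein-2 distance, both bounds are loose at every positive perception level $P$. Under the Kullback-Leibler divergence, both are tight up to an explicit threshold and loose beyond it. In the Wasserstein case, we give a strictly better explicit lower bound and show that the penalty of Gaussian reconstruction is $\exp(-\Theta(P^{-1/2}))$ as $P\to0$. In the Kullback-Leibler case, a new upper bound determines the tradeoff within $0.1\%$, at all rates and perception levels, given at least one bit of common randomness per symbol.

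## I. Introduction

Rate-distortion-perception theory [3] studies lossy compression in which the reconstruction must also resemble the source in distribution. The limits depend on the randomness shared by the encoder and the decoder. If the reconstruction is required to be i.i.d., they have a single-letter characterization [2], [4], which Wagner [5] evaluated for the Gaussian source under perfect perception.

For imperfect perception, Xie et al. [2] derived lower bounds, together with upper bounds that describe the best Gaussian reconstruction. In [1], the Wasserstein lower bound was improved, and all the bounds were shown to be loose for sufficiently large $P$. The statement about the upper bounds needs the rate to be below an unspecified threshold. The statement about the lower bounds rests on compactness, and an explicit improvement was left open. Qu et al. [6] later solved the Wasserstein problem without the i.i.d. requirement. For the i.i.d. formulation, the recent survey [7] refers to the bounds of [1], [2].

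We settle the tightness question for all parameter values and then quantify the gaps. We also extend the connection with entropy-constrained quantization, found in [1] for $P=\infty$, to every Kullback-Leibler perception level.

Several tools are borrowed. Lemma 2 adapts the interpolation argument of Freirich et al. [8]. Discrete Gaussian test channels and their analysis by Poisson summation come from lattice coding [9], [10]. Calmon et al. [11] used deconvolution to obtain a doubly exponential gap in a related channel problem, and our bandlimited kernel is the majorant of the Poisson kernel in [12]. Lemma 6 is akin to the regret-Hellinger inequalities of empirical Bayes theory [13], [14], and it uses a weighted Pinsker-type estimate in the spirit of [15].

Section II reviews the problem. Section III states the main theorem, Sections IV and V give the quantitative results, and Section VI concludes. Proofs are in the appendices.

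Logarithms are natural, $(x)_+:=\max\{x,0\}$, and $\|Y\|:=\sqrt{\mathbb E[Y^2]}$. We write $g_s$ for the density of $\mathcal N(0,s)$ and $g:=g_1$. The Kullback-Leibler divergence is $\phi_{KL}(\cdot\|\cdot)$, and the Wasserstein-2 distance is $W_2$.

## II. Problem Formulation and Known Results

The source is i.i.d. with $p_X=\mathcal N(0,1)$. The general Gaussian case follows by multiplying distortions and $W_2^2$ levels by the source variance.

**Definition 1.** Consider stochastic block codes of rate at most $R$ whose encoder and decoder share a uniform seed of rate at most $R_c$, independent of the source. The reconstruction must be i.i.d., with marginal satisfying $\phi(p_X,p_{\hat X})\le P$. The infimum of the per-symbol mean squared error is denoted by $D(R,R_c,P|\phi)$.

We take $\phi$ to be $\phi_{KL}(p_{\hat X}\|p_X)$ or $W_2^2(p_X,p_{\hat X})$. A pair $(U,\hat X)$ is called *admissible* if
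$$X\leftrightarrow U\leftrightarrow\hat X\text{ is a Markov chain},\qquad I(X;U)\le R,\qquad I(\hat X;U)\le R+R_c.$$

**Theorem 1** ([1, Theorem 1], from [2], [4]). *$D(R,R_c,P|\phi)$ is the infimum of $\|X-\hat X\|^2$ over admissible pairs with $\phi(p_X,p_{\hat X})\le P$.*

Put
$$a:=e^{-2R},\quad b:=e^{-2(R+R_c)},\quad\rho_1:=\sqrt{1-a},\quad\rho_2:=\sqrt{1-b},\quad\xi:=\rho_1\rho_2.$$
Let $\psi(\sigma):=-\log\sigma+(\sigma^2-1)/2$, and let $\sigma(P)\in[0,1]$ solve $\psi(\sigma)=P$.

**Theorem 2** ([1, Theorems 2, 3, and 6]). *$D(R,R_c,P|\phi_{KL})$ lies between*
$$\underline D(R,R_c,P|\phi_{KL}):=\min_{\sigma\in[\sigma(P),1]}1+\sigma^2-2\sigma\sqrt{(1-a)(1-be^{-2(P-\psi(\sigma))})}\tag{1}$$
*and $\overline D(R,R_c,P|\phi_{KL}):=1-\xi^2+(\sigma(P)-\xi)_+^2$. Likewise, $D(R,R_c,P|W_2^2)$ lies between*
$$\underline D'(R,R_c,P|W_2^2):=\min_{\sigma\in[(1-\sqrt P)_+,1]}\ \sup_{\alpha>0}\ 1+\sigma^2-2\rho_1\sqrt{\sigma^2-\delta_+^2(\sigma,\alpha)}\tag{2}$$
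*and $\overline D(R,R_c,P|W_2^2):=1-\xi^2+(1-\sqrt P-\xi)_+^2$, where*
$$\delta_+(\sigma,\alpha):=\frac1\alpha\Big(\sqrt b-\sqrt{1-\alpha(1+\sigma^2-P)+\alpha^2\sigma^2}\Big)_+.$$

The upper bounds are the optimal values when $p_{\hat X}$ is restricted to be Gaussian [2, Theorem 2]. The lower and upper bounds coincide if $R\in\{0,\infty\}$ or $R_c=\infty$. **We therefore assume $R\in(0,\infty)$ and $R_c\in[0,\infty)$ throughout.**

At $P=\infty$ the perception measure is irrelevant and we write $D(R,R_c,\infty)$. Both lower bounds then equal $a$. Moreover, by [1, Theorem 10],
$$D(R,R_c,\infty)\le D_e(R,R_c):=\inf\{\|X-V\|^2:I(X;V)\le R,\ H(V)\le R+R_c\}.\tag{3}$$

The result to be improved is the following.

**Theorem 3** ([1, Theorem 11 and Corollaries 1, 2]). *For sufficiently large $P$, the two lower bounds are not tight. There is $\chi(R_c)>0$ such that, for $R<\chi(R_c)$ and sufficiently large $P$, the two upper bounds are not tight.*

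## III. Exact Conditions for Tightness

Define
$$\varsigma:=\frac{2\rho_1}{\rho_2+\sqrt{\rho_2^2+4\rho_1^2b}},\qquad P^*:=\psi(\varsigma).$$

**Theorem 4.**

1. *For every $P\in(0,\infty]$,*
$$\underline D'(R,R_c,P|W_2^2)<D(R,R_c,P|W_2^2)<\overline D(R,R_c,P|W_2^2).$$
2. *For $P\in[0,P^*]$,*
$$\underline D(R,R_c,P|\phi_{KL})=D(R,R_c,P|\phi_{KL})=\overline D(R,R_c,P|\phi_{KL})=1+\sigma^2(P)-2\xi\sigma(P).$$
3. *For every $P\in(P^*,\infty]$,*
$$\underline D(R,R_c,P|\phi_{KL})<D(R,R_c,P|\phi_{KL})<\overline D(R,R_c,P|\phi_{KL}).$$

*Proof:* Given in Appendix B.

All bounds agree at $P=0$, so no case remains. Gaussian reconstruction is optimal under $W_2^2$ only at $P=0$, and under $\phi_{KL}$ exactly when $P\le P^*$. For example, $P^*\approx0.0314$ when $R=\log2$ and $R_c=0$.

The number $\varsigma$ appears in [2, Remark 5], where $\sigma(P)\ge\varsigma$ is shown to be necessary for the two bounds to coincide. A more restrictive sufficient condition is given in [2, Corollary 2]. Part 2 closes this gap by a convexity observation. Parts 1 and 3 are the main content, since they concern the true function where the bounds differ.

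## IV. Improved Bounds for the Squared Wasserstein-2 Distance

Let
$$\Gamma(u,d):=u+\Big(\sqrt{(d-u)_+}-\sqrt P\Big)_+^2,\qquad\Lambda:=4+\frac{2\pi e^{2R_c}}{1-a},\qquad\varepsilon_0:=\frac{e^{-\Lambda}}{20\Lambda^3}.$$

**Theorem 5.** *For every $P\in(0,\infty]$,*
$$D(R,R_c,P|W_2^2)\ge\Gamma\big(a(1+\varepsilon_0),2-2\xi\big)>\Gamma(a,2-2\xi)\ge\underline D'(R,R_c,P|W_2^2).$$
*In particular, $D(R,R_c,\infty)\ge(1+\varepsilon_0)e^{-2R}$.*

*Proof:* Given in Appendix C.

This is the explicit improvement sought in [1]. By [6, Theorem 2], $\Gamma(a,2-2\xi)$ is the optimal distortion without the i.i.d. requirement, so that requirement has a positive cost at every $P>0$. The number $\varepsilon_0$ is very small, below $2\times10^{-9}$. Its doubly exponential dependence on $R_c$ is unavoidable, however, as Theorem 8 shows.

Under a strong perception constraint the improvement is much larger.

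**Theorem 6.** *There is a constant $C=C(R,R_c)>0$ such that, for all $P\in(0,1]$,*
$$e^{-C/\sqrt P}\le\overline D(R,R_c,P|W_2^2)-D(R,R_c,P|W_2^2)\le Ce^{-1/(C\sqrt P)}.$$

*Proof:* Given in Appendix D.

For $P\le(1-\xi)^2$, the Wasserstein bounds of Theorem 2 differ by at least
$$2\sqrt P\Big(\sqrt{(1-\xi)^2+\rho_1^2b}-(1-\xi)\Big).$$
Theorem 6 replaces this uncertainty of order $\sqrt P$ by one smaller than every power of $P$. The Gaussian formula is thus correct to all orders at $P=0$, although it is exact at no positive $P$.

## V. Entropy-Constrained Quantization at Every Perception Level

Replacing $a$ by $D_e(R,R_c)$ turns the lower bound (1) into an upper bound.

**Theorem 7.** *For $P\in[0,\infty)$,*
$$D(R,R_c,P|\phi_{KL})\le\min_{\sigma\in[\sigma(P),1]}1+\sigma^2-2\sigma\sqrt{(1-D_e(R,R_c))(1-be^{-2(P-\psi(\sigma))})}.$$
*Moreover, for $P\in[0,\infty]$,*
$$D(R,R_c,P|\phi_{KL})-\underline D(R,R_c,P|\phi_{KL})\le2\big(D_e(R,R_c)-a\big).$$

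**Theorem 8.** *For $R_c\ge\log2$,*
$$D_e(R,R_c)\le e^{-2R}\Big(1+5\exp\big(-\tfrac{2\pi}{e}e^{2R_c}\big)\Big).$$

*Proof:* Both theorems are proved in Appendix E.

Since (1) is at least $a$, the two theorems combine as follows.

**Corollary 1.** *For $R_c\ge\log2$ and all $R$ and $P$,*
$$1\le\frac{D(R,R_c,P|\phi_{KL})}{\underline D(R,R_c,P|\phi_{KL})}\le1+10\exp\big(-\tfrac{2\pi}{e}e^{2R_c}\big).$$

The relative gap is below $10^{-3}$ with one bit of common randomness and below $10^{-15}$ with two. In Theorem 2, the relative gap at $P=\infty$ is $(1-a)e^{-2R_c}$, which approaches $25\%$ and $6.25\%$, respectively, at high rates. The constant $2\pi/e$ is the best possible in a bound valid for all rates.

**Corollary 2.** *Let $R_c\to\infty$ and $R\to R_0\in(0,\infty]$. Every limit point of*
$$e^{-2R_c}\log\frac{1}{e^{2R}D(R,R_c,\infty)-1}$$
*lies in $\big[\frac{2\pi}{e},\frac{2\pi}{e(1-e^{-2R_0})}\big]$. In particular, the limit is $2\pi/e$ when $R_0=\infty$.*

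*Proof:* Given in Appendix F.

## VI. Conclusion

We have determined exactly when the known Gaussian distortion-rate-perception bounds are tight, and have found the size of the gaps for small $P$ under $W_2^2$ and for large $R_c$ at $P=\infty$. The exact value of the function remains open under $W_2^2$ for $P>0$ and under $\phi_{KL}$ for $P>P^*$. The sharp constant in the exponent of Theorem 6 is also unknown.

## Appendix A: Auxiliary Lemmas

By the Gaussian distortion-rate function, $I(X;V)\le R$ implies $\|X-\mathbb E[X|V]\|^2\ge a$, that is, $\|\mathbb E[X|V]\|\le\rho_1$. The same holds with $(R+R_c,b,\rho_2)$. We use these facts without comment. We also use the Donsker-Varadhan inequality $\mathbb E_pf\le\phi_{KL}(p\|q)+\log\mathbb E_qe^f$.

Let $V$ be square-integrable with $I(X;V)<\infty$, and let $s>0$. Denote by $K_s(V)$ the divergence of $p_{XV}$ from the law $p_V(dv)g_s(x-v)\,dx$.

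**Lemma 1.** *With $d:=\|X-V\|^2$,*
$$K_s(V)=I(X;V)+\tfrac12\log s+\tfrac12\big(\tfrac ds-1\big)\ge I(X;V)+\tfrac12\log d.\tag{4}$$
*If $I(X;V)\le R$ and $d\le a(1+\varepsilon)$, then*
$$\int|p_V*g_a-g|\le\sqrt\varepsilon,\qquad\big|\mathbb Ee^{i\omega V}-e^{-(1-a)\omega^2/2}\big|\le\sqrt\varepsilon\,e^{a\omega^2/2}.\tag{5}$$

*Proof:* We have $K_s(V)=-h(X|V)+\frac12\log(2\pi s)+\frac d{2s}$. Together with $\log x\le x-1$, this gives (4). Under the further hypotheses, data processing gives $\phi_{KL}(g\|p_V*g_a)\le K_a(V)\le\varepsilon/2$. Pinsker's inequality yields the first bound in (5), and taking Fourier transforms yields the second. ∎

For an admissible pair $(U,X')$ with $X'\sim\mathcal N(0,1)$, write
$$m:=\mathbb E[X|X'],\qquad c:=\mathbb E[XX'],\qquad\zeta:=\|m-cX'\|=\min_\alpha\|m-\alpha X'\|.$$
Since $c=\mathbb E\big[\mathbb E[X|U]\,\mathbb E[X'|U]\big]$, we have $|c|\le\xi$.

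**Lemma 2.** *$D(R,R_c,P|W_2^2)$ is the infimum over such pairs of*
$$\Gamma(\|X-m\|^2,2-2c)=1-c^2-\zeta^2+\Big(\sqrt{(1-c)^2+\zeta^2}-\sqrt P\Big)_+^2.\tag{6}$$

*Proof:* By orthogonality, both sides of (6) equal $\|X-m\|^2+(\|m-X'\|-\sqrt P)_+^2$. This distortion is attained by the point $\hat X$ on the segment from $X'$ to $m$ at distance $\min\{\sqrt P,\|m-X'\|\}$ from $X'$. It is a function of $X'$, so $(U,\hat X)$ is admissible, and it meets the perception constraint.

Conversely, let $(U,\hat X)$ be feasible with finite distortion. Generate a standard Gaussian $X'$ from $\hat X$ through the monotone coupling, using independent randomness. Then $(U,X')$ is admissible, $\hat X$ is a function of $X'$, and $\|\hat X-X'\|^2\le P$. Hence $\|X-\hat X\|^2=\|X-m\|^2+\|m-\hat X\|^2$, which is at least (6) by the triangle inequality. ∎

**Lemma 3.** *For every $R>0$ and $\kappa\ge9$, there are $s\in(0,1)$ and a discrete $V$ with $I(X;V)=R$ such that*
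$$K_s(V)\le2.1e^{-\kappa},\tag{7}$$
$$H(V|X)\le\tfrac12\log\tfrac{e(\kappa+0.1)}{2\pi},\tag{8}$$
$$\min_\alpha\|\mathbb E[V|X]-\alpha X\|^2\ge s(1-s)\kappa e^{-\kappa}.\tag{9}$$

*Proof:* Let
$$t:=e^{-\kappa/2}<0.01111,\qquad\vartheta(z):=1+2\sum_{k\ge1}t^{k^2}\cos kz.$$
Then $|\vartheta-1|\le\eta:=2.001t$. For $s\in(0,1)$, put
$$\tau:=s(1-s),\quad\Delta:=2\pi\sqrt{\tau/\kappa},\quad\beta:=\sqrt{\kappa(1-s)/s},\quad z:=\beta x-\tfrac\pi2,\quad Z:=\beta X-\tfrac\pi2.$$
For $v=\Delta(j+\frac14)$ with $j\in\mathbb Z$, define
$$p(v|x):=\frac{\Delta\,g_\tau(v-(1-s)x)}{\vartheta(z)}=\frac{2\pi g_\kappa(2\pi j-z)}{\vartheta(z)}.$$
By Poisson summation, $\sum_j2\pi g_\kappa(2\pi j-z)=\vartheta(z)$, so this is a probability mass function. Differentiating this identity once and twice gives the conditional mean and second moment, and hence
$$\mathbb E[V|X=x]=(1-s)x+\sqrt{\kappa\tau}\,\frac{\vartheta'(z)}{\vartheta(z)},\tag{10}$$
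$$H(V|X=x)=\frac12\log\frac{e\kappa}{2\pi}+\log\vartheta(z)+\frac\kappa2\frac{\vartheta''(z)}{\vartheta(z)}.\tag{11}$$

*Choice of $s$.* The index $j$ has probability at most $2\pi g_{\kappa+\beta^2}(2\pi j+\frac\pi2)/(1-\eta)$. Its entropy is therefore continuous in $\beta\in[0,\infty)$ by dominated convergence, and tends to infinity with $\beta$. By (11), its conditional entropy is bounded and continuous in $\beta$. At $\beta=0$ the index is independent of $X$. So some $\beta>0$, that is, some $s\in(0,1)$, gives $I(X;V)=R$.

*Proof of (7).* We have $g(x)g_\tau(v-(1-s)x)=g_{1-s}(v)g_s(x-v)$. Summing over $v$ and integrating over $x$ shows that $\Delta g_{1-s}(v)/\mathbb E\vartheta(Z)$ is a probability mass function. Using it in place of $p_V$ in the reference law can only increase the divergence. By Taylor's theorem,
$$K_s(V)\le\log\mathbb E\vartheta(Z)-\mathbb E\log\vartheta(Z)\le\frac{\eta^2}{2(1-\eta)^2}\le2.1t^2.$$

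*Proof of (8).* The right side of (11) is even in $z$, and $-Z-\pi$ has the law of $Z$. We may therefore average (11) over $z$ and $z+\pi$ before taking expectations. Write $\vartheta=A+B$, where $A$ contains the constant term and the even harmonics. The average is
$$\frac12\log\frac{e\kappa}{2\pi}+\frac12\log(A^2-B^2)+\frac\kappa2\,\frac{AA''-BB''}{A^2-B^2}.$$
Here $|A-1|,|A''|\le0.001t^2$ and $|B|,|B''|\le2.001t$. The last two terms thus sum to at most $2.1\kappa e^{-\kappa}$. For $\kappa\ge9$, this is at most $0.022/\kappa\le\frac12\log(1+0.1/\kappa)$.

*Proof of (9).* We have $|\vartheta'(z)/\vartheta(z)+2t\sin z|\le0.05t$ and $-\sin Z=\cos\beta X$. The variable $\cos\beta X$ is orthogonal to $X$ and has second moment at least $\frac12$. By (10), the distance from $\mathbb E[V|X]$ to the multiples of $X$ is at least $\sqrt{\kappa\tau}(\sqrt2-0.05)t$. ∎

**Lemma 4.** *Let $I(X;V)\le R$, $W:=\mathbb E[X|V]$, and $w:=\|W\|>0$. For $0\le\nu\le P<\infty$, put*
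$$r_\nu:=\sqrt{1-be^{-2\nu}},\qquad Y:=r_\nu W/w+\sqrt{1-r_\nu^2}\,N,$$
*where $N$ is an independent standard Gaussian. If $\phi_{KL}(p_Y\|g)\ge\nu$, then*
$$D(R,R_c,P|\phi_{KL})\le1+\sigma^2-2\sigma wr_\nu,\qquad\sigma:=\sigma(P-\nu).$$

*Proof:* Using an independent coin, let $U_\alpha$ equal $W/w$ with probability $\alpha$ and $\rho_1X+\sqrt aN'$ otherwise, where $N'$ is another independent standard Gaussian. Then $U_\alpha$ has mean zero and variance one, and $\mathbb E[XU_\alpha]\ge w$. By convexity, $I(X;U_\alpha)\le R$.

The variable $Y_\alpha:=r_\nu U_\alpha+\sqrt{1-r_\nu^2}N$ has law $\alpha p_Y+(1-\alpha)g$. Its divergence from $g$ is finite, convex, and lower semicontinuous in $\alpha\in[0,1]$, hence continuous. Choose $\alpha$ so that it equals $\nu$. Then $h(Y_\alpha)=\frac12\log(2\pi e)-\nu$. Consequently $\hat X:=\sigma Y_\alpha$ satisfies $I(\hat X;U_\alpha)=R+R_c$ and $\phi_{KL}(p_{\hat X}\|g)=\psi(\sigma)+\nu=P$. Its distortion is at most the stated value. ∎

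## Appendix B: Proof of Theorem 4

Part 1 follows from Theorems 5 and 6, whose proofs do not use Theorem 4. For $P>1$, note that $\overline D$ is constant on $[1,\infty]$ while $D$ is nonincreasing.

For the rest of this appendix the perception measure is $\phi_{KL}$. Let $P<\infty$ and $v_0:=\sigma^2(P)$. The substitution $v=\sigma^2$ turns (1) into
$$\underline D=\min_{v\in[v_0,1]}L(v),\qquad L(v):=1+v-2\rho_1\sqrt{y(v)},\qquad y(v):=v-be^{v-1-2P}.\tag{12}$$
On this interval $y$ is concave and $y\ge\rho_2^2v_0>0$, so $L$ is convex. Also,
$$L(v_0)=1+v_0-2\xi\sigma(P),\qquad L'(v_0)=1-\frac{\rho_1(1-bv_0)}{\rho_2\sigma(P)}.$$
Thus $L'(v_0)$ has the sign of $\rho_1b\sigma^2+\rho_2\sigma-\rho_1$ at $\sigma=\sigma(P)$. This polynomial is negative at $\xi$ and positive at $1$, and its positive root is $\varsigma$. Hence $\xi<\varsigma<1$, and $L'(v_0)\ge0$ exactly when $P\le P^*$. In that case $\underline D=L(v_0)=\overline D$, which proves Part 2.

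*The upper bound is loose for $P>P^*$.* Since $\overline D$ is constant for $P\ge\psi(\xi)$, we may assume $P^*<P\le\psi(\xi)$. Then $\overline D=L(v_0)$ and $L'(v_0)<0$.

We modify the Gaussian test channel on a remote tail. Fix $0<s_1<a<s_2<1$, let $M$ be large, and put $p:=\mathbb P\{X>M\}$. For $s\in[s_1,s_2]$ and an independent standard Gaussian $N'$, define
$$V_s^G:=(1-s)X+\sqrt{s(1-s)}N',\qquad V_s:=\begin{cases}V_s^G,&X\le M,\\M,&X>M.\end{cases}$$
Given $V_s^G$, the law of $X$ is $\mathcal N(V_s^G,s)$. Since $V_s$ almost surely determines whether $X>M$, the divergence $K_s(V_s)$ splits into two contributions.

- Conditioning $p_{XV_s^G}$ on $\{X\le M\}$ produces a divergence of $\log\frac1{1-p}$ from $p_{XV_s^G}$. By the chain rule, this event contributes at most $(1-p)\log\frac1{1-p}\le p$.
- Given $X>M$, the density of $X$ is at most $2M$ and the mean of $(X-M)^2$ is at most $1$. This event contributes at most $p\big(\log(2M\sqrt{2\pi s})+\frac1{2s}\big)$.

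Hence, for large $M$ and all $s\in[s_1,s_2]$,
$$K_s(V_s)\le\delta:=2p\log M.$$

The function $d(s):=\|X-V_s\|^2$ is continuous and converges pointwise to $s$ as $M\to\infty$. For large $M$, the intermediate value theorem gives $s\in(s_1,s_2)$ with
$$\tfrac12\log s+\tfrac12\big(d(s)/s-1\big)=\delta-R.$$
For this $s$, (4) gives $I(X;V_s)\le R$, and $\log x\le x-1$ gives $d(s)\le ae^{2\delta}$. So $W:=\mathbb E[X|V_s]$ has norm $w\in[\rho_1-O(\delta),\rho_1]$.

Consider $Y$ of Lemma 4 with $\nu\le1$. On $\{X>M\}$ we have $r_\nu W/w\ge M$, because $W\ge M$ and $r_\nu\ge\rho_2\ge w$. Therefore
$$\mathbb P\{Y>M+1\}\ge c_0p,\qquad c_0:=\mathbb P\{N>e/\sqrt b\},$$
whereas $\mathbb P\{X>M+1\}\le e^{-M}p$. The Donsker-Varadhan inequality with $f=M\mathbf 1_{(M+1,\infty)}$ gives
$$\phi_{KL}(p_Y\|g)\ge p(c_0M-1).$$
For large $M$, Lemma 4 thus applies with $\nu:=p(c_0M-1)$, which is positive and tends to zero. It yields
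$$D\le L(\sigma^2(P-\nu))+O(\delta).$$
Since $L'(v_0)<0$ and $\sigma'(P)<0$, the first term is at most $L(v_0)-c_1\nu$ for some $c_1>0$ independent of $M$. Finally, $\delta/\nu\to0$, so $D<\overline D$.

*The lower bound is loose for $P>P^*$.* Theorem 5 covers $P=\infty$, so let $P<\infty$. By [2, Lemma 1], it suffices to consider reconstructions with mean zero and variance $\sigma^2\le1$. For these, the perception constraint reads
$$h(\hat X)\ge\tfrac12\log(2\pi e\sigma^2)-(P-\psi(\sigma)),$$
which forces $\sigma\ge\sigma(P)$. Let $V:=\mathbb E[X|U]$, and let $r$ be the correlation coefficient of $V$ and $\hat X$, with $r:=0$ if $V=0$. From
$$R+R_c\ge I(\hat X;V)\ge h(\hat X)-\tfrac12\log\big(2\pi e\sigma^2(1-r^2)\big)$$
we get $\sigma r\le\sqrt{y(\sigma^2)}$. Hence
$$\|X-\hat X\|^2=1+\sigma^2-2\sigma r\|V\|\ge\underline D+2\rho_2\sigma(P)(\rho_1-\|V\|).\tag{13}$$

Suppose $D=\underline D$. Along an optimizing sequence, (13) forces $\|V\|\to\rho_1$, that is, $\|X-V\|^2\to a$. By (5), $V/\|V\|$ converges weakly to $\mathcal N(0,1)$. Its second moment is one, so it also converges in $W_2$.

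Generate a standard Gaussian $G$ from $V$ by the optimal coupling. Then $I(G;\hat X)\le R+R_c$, so $\mathbb E[G\hat X]\le\rho_2\sigma$ and $r\le\rho_2+o(1)$. The equality in (13) now gives
$$D\ge\min_{\sigma\in[\sigma(P),1]}(1+\sigma^2-2\sigma\xi)=\overline D.$$
This contradicts $D<\overline D$. ∎

## Appendix C: Proof of Theorem 5

**Lemma 5.** *Let $(U,\hat X)$ be admissible with $\|X-\hat X\|^2\le a(1+\varepsilon)$, where $\varepsilon\le0.04$. For every $T\ge2$, there are a probability density $F$ and a random variable $\mathcal E\ge0$ such that*
$$R_c\ge\log\frac T{2\pi}-\frac1{12T^2}-T^4\varepsilon-\mathbb E\log\big((F*g_{1-a})(\hat X)+\mathcal E\big),\tag{14}$$
$$\big(\mathbb E\sqrt{\mathcal E}\big)^2\le\frac{15\sqrt\varepsilon\,e^{T^2/2}}{\sqrt{2\pi}\,T}.\tag{15}$$
*The characteristic function of $F$ satisfies $|\widehat F(\omega)-1|\le2|\omega|/T$.*

*Proof:* Let $V:=\mathbb E[X|U]$. The Markov chain gives $\|X-\hat X\|^2=\|X-V\|^2+\|V-\hat X\|^2$. Thus (5) holds and $\|V-\hat X\|^2\le a\varepsilon$.

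With $\theta:=1/T$ and $\Omega:=T/\sqrt a$, define
$$F(x):=\frac{\Omega\theta}{\pi\sinh\theta}\cdot\frac{\cosh\theta-\cos\Omega x}{\theta^2+\Omega^2x^2},\qquad k(\omega):=\frac{\sinh(\theta(1-|\omega|/T)_+)}{\sinh\theta}.$$
The Fourier transform of the Cauchy density gives $\widehat F(\omega)=k(\sqrt a\,\omega)$, so $F$ is a probability density. Using $u\coth u\le1+u^2/3$, we get $|k'|\le k_1:=13/(12T)$, which proves the last assertion. The same inequality gives
$$\log F(x)\ge\log\frac{\Omega\tanh(\theta/2)}{\pi\theta(1+\Omega^2x^2/\theta^2)}\ge\log\frac\Omega{2\pi}-\frac{\theta^2}{12}-\frac{\Omega^2x^2}{\theta^2}.$$
By the auxiliary-channel lower bound on mutual information,
$$R+R_c\ge I(V;\hat X)\ge\mathbb E\log F(\hat X-V)-\mathbb E\log(F*p_V)(\hat X).$$
Since $\log\Omega=\log T+R$, this proves (14) with $\mathcal E:=|F*p_V-F*g_{1-a}|(\hat X)$.

To prove (15), let $G$ have Fourier transform $k(\omega)e^{\omega^2/2}$. The transform of $(1+x^2)G(x)$ is the signed measure
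$$-e^{\omega^2/2}(k''+2\omega k'+\omega^2k),$$
supported on $[-T,T]$. Since $k$ is even and convex on $[0,\infty)$, the measure $k''$ has total variation at most $4k_1$. Integration by parts gives
$$\int\omega^2ke^{\omega^2/2}\le\int|\omega k'|e^{\omega^2/2}\le2k_1e^{T^2/2}.$$
The signed measure thus has total variation at most $10k_1e^{T^2/2}$, and
$$|G(x)|\le\frac B{1+x^2},\qquad B:=\frac{11e^{T^2/2}}{2\pi T}.$$

Let $G_a(x):=a^{-1/2}G(x/\sqrt a)$. Then $F=G_a*g_a$, so $\mathcal E=|G_a*(p_V*g_a-g)|(\hat X)$. Put $\Xi:=1+(X-\hat X)^2/a$. By (5) and the inequality $1+(x+y)^2\le\frac43(1+x^2)(1+y^2)$,
$$\mathbb E\frac{\mathcal E}\Xi\le\frac{4B\sqrt\varepsilon}{3\sqrt a}\,\sup_u\mathbb E\frac1{1+(X-u)^2/a}\le\frac{4\pi B\sqrt\varepsilon}{3\sqrt{2\pi}}.$$
As $\mathbb E\Xi\le2.04$, the Cauchy-Schwarz inequality yields (15). ∎

Suppose an admissible pair has distortion at most $a(1+\varepsilon_0)$, and apply Lemma 5 with $T^2=\Lambda>10$. We have $F*g_{1-a}\le\mu:=(2\pi(1-a))^{-1/2}$ and $\log(\mu+\mathcal E)\le\log\mu+\sqrt{\mathcal E/\mu}$. Therefore
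$$\frac2\Lambda\le\frac12\log\frac\Lambda{\Lambda-4}\le\frac1{12\Lambda}+\Lambda^2\varepsilon_0+\Big(\frac{225\,\varepsilon_0e^\Lambda}\Lambda\Big)^{1/4}=\frac1\Lambda\Big(\frac1{12}+\frac{e^{-\Lambda}}{20}+11.25^{1/4}\Big)<\frac{1.92}\Lambda.$$
This contradiction shows that $D(R,R_c,\infty)\ge a(1+\varepsilon_0)$.

The function $\Gamma(u,d)$ equals $d+P-2\sqrt{P(d-u)}$ if $d-u>P$, and $u$ otherwise. It is thus nondecreasing in $d$ and, for $P>0$, strictly increasing in $u$. In Lemma 2 the pair $(U,m)$ is admissible, so $\|X-m\|^2\ge a(1+\varepsilon_0)$. Also $c\le\xi$. This proves the first two inequalities of the theorem.

The third is an equality at $P=\infty$. For finite $P$, consider the plane vectors $\mathbf x:=(1,0)$ and $\mathbf v:=\rho_1(\rho_2,\sqrt b)$, which satisfy $|\mathbf x-\mathbf v|^2=2-a-2\xi$. Let $\mathbf y$ be the point of the segment from $\mathbf x$ to $\mathbf v$ at distance $\min\{\sqrt P,|\mathbf x-\mathbf v|\}$ from $\mathbf x$. Then $\sigma:=|\mathbf y|$ is allowed in (2), and
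$$1-\alpha(1+\sigma^2-P)+\alpha^2\sigma^2\ge|\mathbf x-\alpha\mathbf y|^2.$$
Let $l$ be the distance from $\mathbf y$ to the line $\mathbb R\mathbf v$. The distance from $\mathbf x$ to that line is $\sqrt b$, so $\sqrt b\le|\mathbf x-\alpha\mathbf y|+\alpha l$. Hence $\delta_+(\sigma,\alpha)\le l$ for all $\alpha>0$, and
$$\underline D'\le1+\sigma^2-2\rho_1\sqrt{\sigma^2-l^2}=1+|\mathbf y|^2-2\langle\mathbf v,\mathbf y\rangle=a+|\mathbf v-\mathbf y|^2=\Gamma(a,2-2\xi).\qquad∎$$

## Appendix D: Proof of Theorem 6

The converse rests on a stability estimate: a nearly optimal Gaussian test channel has a nearly linear conditional mean.

**Lemma 6.** *For each $s\in(0,1)$, there are $C,\delta_0>0$ such that, for $\delta\in(0,\delta_0]$, the condition $K_s(V)\le\delta$ implies*
$$\|\mathbb E[V|X]-(1-s)X\|^2\le C\delta\log(1/\delta).$$

*Proof:* Constants $C$ depend only on $s$ and may change from line to line. Let $q:=p_V*g_s$ and $\ell:=q/g$. Let $p_x$ be the law of $V$ given $X=x$, and put
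$$q_x(dv):=\frac{p_V(dv)g_s(x-v)}{q(x)},\qquad k(x):=\phi_{KL}(p_x\|q_x).$$
The chain rule gives $K_s(V)=\phi_{KL}(g\|q)+\mathbb Ek(X)$. Divergence dominates squared Hellinger distance, so
$$\int(\sqrt\ell-1)^2g\le\delta,\qquad\mathbb Ek(X)\le\delta.\tag{16}$$
Define $M>0$ by $g(M)=M\delta$. For small $\delta$, we have $4\le M^2\le2\log(1/\delta)$ and $\mathbb P\{|X|>M\}\le2\delta$.

*Step 1: boundedness of $\ell$.* With $\beta:=(1-s)/(2s)$,
$$\ell(z)=s^{-1/2}e^{-\beta z^2}\,\mathbb Ee^{zV/s-V^2/(2s)}.$$
Thus $\ell$ is entire, $|\ell(x+iy)|\le\ell(x)e^{\beta y^2}$, and $\log\ell(x)+\beta x^2$ is convex.

Let $|x_0|\le M+1/M$. By convexity,
$$\log\ell(x_0+u)\ge\log\ell(x_0)+u(\log\ell)'(x_0)-\beta u^2.$$
So $\ell\ge e^{-\beta}\ell(x_0)$ on one of the two intervals of length $1/M$ with endpoint $x_0$. That interval has Gaussian measure at least $g(M+2/M)/M\ge e^{-3}\delta$. By (16), $\ell(x_0)\le C$. Using (16) again, $\int_{-M}^M(\ell-1)^2g\le C\delta$.

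*Step 2: the derivative of $\ell$.* Let $f(z):=(\ell(z)-1)e^{-z^2/4}$ and $\beta':=\beta+\frac14$. Step 1 gives $\int_{-M}^Mf^2\le C\delta$, and $|f(x+iy)|\le Ce^{-x^2/4+\beta'y^2}$ for $|x|\le M+1/M$. Cauchy's estimate on circles of radius $1/M$ gives
$$|f'(x+iy)|\le CMe^{-x^2/4+\beta'y^2},\qquad|x|,|y|\le M.$$
Set $A(\omega):=\int_{-M}^Mf'(x)e^{i\omega x}dx$ and $\Omega:=2\beta'M\ge M/2$. Note that $e^{-M^2/4}\le C\sqrt{M\delta}$. Integration by parts and Plancherel's theorem give
$$\int_{|\omega|\le\Omega}|A|^2\le C\Omega M\delta+C\Omega^2\int_{-M}^Mf^2\le CM^2\delta.$$

For $\omega>\Omega$, move the path of integration to the other three sides of the rectangle $[-M,M]\times[0,M]$. There $\beta'y^2-\omega y\le-\omega y/2$, so
$$|A(\omega)|\le\frac{CM\sqrt{M\delta}}\omega+CMe^{-\omega M/2}.$$
It follows that
$$\int_\Omega^\infty|A|^2\le\frac{CM^3\delta}\Omega+CMe^{-\Omega M}\le CM^2\delta.$$
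Negative frequencies follow by conjugation. Plancherel's theorem now gives $\int_{-M}^M(f')^2\le CM^2\delta$. Since $\ell'e^{-x^2/4}=f'+xf/2$,
$$\int_{-M}^M(\ell')^2g\le CM^2\delta.\tag{17}$$

*Step 3: typical source values.* Let $\mathcal G:=\{x:|x|\le M,\ \ell(x)\ge\frac14\}$. By (16), $\mathbb P\{X\notin\mathcal G\}\le6\delta$. Differentiating $q$ gives
$$\mathbb E_{q_x}V-(1-s)x=s\,\ell'(x)/\ell(x).\tag{18}$$
For $x\in\mathcal G$,
$$\mathbb E_{q_x}e^{(x-V)^2/(2s)}=\frac1{\sqrt{2\pi s}\,q(x)}\le Ce^{M^2/2}.$$
By the Donsker-Varadhan inequality, the mean of $(x-V)^2$ under either $p_x$ or $q_x$ is at most $C(k(x)+M^2)$. The Cauchy-Schwarz inequality then gives
$$\begin{aligned}(\mathbb E_{p_x}V-\mathbb E_{q_x}V)^2&\le\int(\sqrt{dp_x}-\sqrt{dq_x})^2\int(x-v)^2(\sqrt{dp_x}+\sqrt{dq_x})^2\\&\le C\min\{k(x),2\}\,(k(x)+M^2)\le CM^2k(x).\end{aligned}$$
Together with (16)–(18), this shows that $\{X\in\mathcal G\}$ contributes at most $CM^2\delta$ to the squared norm in the lemma.

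*Step 4: atypical source values.* Let $Z:=X-V$. Under the reference law $Z\sim\mathcal N(0,s)$, so the Donsker-Varadhan inequality gives
$$\mathbb E\big(Z^2/4-\log(1/\delta)\big)_+\le\delta+\log(1+\sqrt2\,\delta)\le3\delta.$$
Hence $\mathbb E[Z^2;X\notin\mathcal G]\le24\delta\log(1/\delta)+12\delta$. The same bound holds with the standard Gaussian $X$ in place of $Z$. Since $V-(1-s)X=sX-Z$, Jensen's inequality shows that $\{X\notin\mathcal G\}$ contributes at most $C\delta\log(1/\delta)$. ∎

We now prove the theorem, with constants depending on $(R,R_c)$. It suffices to treat $P\le(1-\xi)^2$. Beyond that point the gap is nondecreasing in $P$ and at most $2$, so enlarging $C$ covers the remaining range.

Let $\lambda:=\rho_1/\rho_2\le1$, and for a pair as in Lemma 2 let $\epsilon:=\xi-c\in[0,2]$. Subtracting $\overline D$ from (6) gives
$$D-\overline D=\inf\Big\{2\epsilon-2\sqrt P\Big(\sqrt{(1-\xi+\epsilon)^2+\zeta^2}-(1-\xi)\Big)\Big\}.\tag{19}$$

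*Converse.* Put $V:=\mathbb E[X|U]/\lambda$. Then $\|V\|\le\rho_2$ and $\mathbb E[X'V]=c/\lambda$, so $\|X'-V\|^2\le b+2\epsilon/\lambda$. Also $I(X';V)\le R+R_c$. With $X'$ in the role of the source, (4) gives $K_b(V)\le\epsilon/(\lambda b)$.

Since $m=\lambda\mathbb E[V|X']$, Lemma 6 yields
$$\zeta^2\le C\epsilon\log(3/\epsilon)$$
for small $\epsilon$, including $\epsilon=0$ by a limit. As $\zeta\le1$, this holds on all of $[0,2]$ after enlarging $C$. For $P\le\frac14$, the expression in (19) is therefore at least
$$2\epsilon(1-\sqrt P)-\frac{\sqrt P\,\zeta^2}{1-\xi}\ge\epsilon\Big(1-C'\sqrt P\log\frac3\epsilon\Big)\ge-3C'\sqrt P\,e^{-1-1/(C'\sqrt P)}.$$
The last step minimizes over $\epsilon$. The range $P>\frac14$ is again absorbed in the constant.

*Achievability.* Apply Lemma 3 to a standard Gaussian $X'$ at rate $R+R_c$. Let $d:=\|X'-V\|^2\ge b$. By (4) and (7),
$$\frac12\Big(\frac bs-1-\log\frac bs\Big)+\frac{d-b}{2s}\le2.1e^{-\kappa}.$$
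Hence $s\to b$ as $\kappa\to\infty$, and $d-b\le4.2e^{-\kappa}$. Thus $W:=\mathbb E[X'|V]$ satisfies
$$\|W\|^2\ge\rho_2^2-4.2e^{-\kappa},\qquad\|W-V\|^2\le4.2e^{-\kappa}.$$

Let $X''$ be a conditionally independent copy of $X'$ given $V$. Set $X:=\lambda X''+\sqrt{1-\lambda^2}N$ with an independent standard Gaussian $N$. Then $X\sim\mathcal N(0,1)$, and the conditional entropy power inequality gives
$$e^{-2I(X;V)}\ge\lambda^2b+1-\lambda^2=a.$$
So $(V,X')$ is admissible. For this pair, $c=\lambda\|W\|^2$ and $m=\lambda\mathbb E[W|X']$. Using (9),
$$\epsilon\le4.2e^{-\kappa},\qquad\zeta\ge\lambda e^{-\kappa/2}\big(\sqrt{s(1-s)\kappa}-\sqrt{4.2}\big).$$
Thus $\zeta^2\ge c_2\kappa e^{-\kappa}$ for some $c_2>0$ and all large $\kappa$. Since $\zeta\le1$, (19) gives
$$D-\overline D\le2\epsilon-\tfrac23\sqrt P\,\zeta^2\le e^{-\kappa}\big(8.4-\tfrac23c_2\kappa\sqrt P\big).$$
With $\kappa=C/\sqrt P$ and $C$ large, the right side is at most $-e^{-C/\sqrt P}$. ∎

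## Appendix E: Proof of Theorems 7 and 8

*Theorem 7.* A binary quantizer of small entropy shows that $D_e<1$. Take $V$ feasible in (3) with $\|X-V\|^2<1$. Fix $\sigma\in[\sigma(P),1]$ and let $\nu:=P-\psi(\sigma)$. In the notation of Lemma 4, $w^2\ge1-\|X-V\|^2$ and
$$R+R_c\ge H(V)\ge I(W;Y)=R+R_c+\nu-\phi_{KL}(p_Y\|g).$$
So the hypothesis of Lemma 4 holds. Letting $\|X-V\|^2\to D_e$ proves the first assertion.

The second assertion follows from Theorem 4 if $P\le P^*$, and from (3) if $P=\infty$. Otherwise, a minimizer $v$ in (12) exceeds $v_0$, so $L'(v)\le0$. This means $\sqrt{y(v)}\le\rho_1y'(v)\le\rho_1$. Evaluating the first assertion at $\sigma^2=v$ gives
$$D-\underline D\le2\rho_1\big(\rho_1-\sqrt{1-D_e}\big)\le2(D_e-a).\qquad∎$$

*Theorem 8.* Let $\kappa_0:=\frac{2\pi}ee^{2R_c}\ge\frac{8\pi}e>9.2$, and apply Lemma 3 with $\kappa=\kappa_0-0.1$. By (8), $H(V)=R+H(V|X)\le R+R_c$. By (4) and (7),
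$$\|X-V\|^2\le a\exp\big(4.2e^{0.1}e^{-\kappa_0}\big)\le a(1+5e^{-\kappa_0}).\qquad∎$$

## Appendix F: Proof of Corollary 2

The lower endpoint follows from (3) and Theorem 8.

For the upper endpoint, let $v:=1-e^{-2R_0}$ and $\varepsilon:=2(D(R,R_c,\infty)/a-1)$. By Theorems 5 and 8, $\varepsilon$ is positive and tends to zero. Choose admissible pairs with distortion at most $a(1+\varepsilon)$, and apply Lemma 5 with $T^2=\log(1/\varepsilon)$.

Then $T^4\varepsilon\to0$, and $\mathbb E\sqrt{\mathcal E}\to0$ by (15). Dominated convergence of Fourier transforms shows that $F*g_{1-a}\to g_v$ uniformly. By (5) and $\|\hat X-\mathbb E[X|U]\|^2\le\varepsilon$, the variable $\hat X$ converges weakly to $\mathcal N(0,v)$. For fixed $\eta>0$,
$$\mathbb E\log\big((F*g_{1-a})(\hat X)+\mathcal E\big)\le\mathbb E\log\big((F*g_{1-a})(\hat X)+\eta\big)+\mathbb E\sqrt{\mathcal E/\eta}\ \longrightarrow\ \int g_v\log(g_v+\eta).$$
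As $\eta\downarrow0$, the limit tends to $-\frac12\log(2\pi ev)$. Substituting in (14) gives
$$\limsup e^{-2R_c}\log(1/\varepsilon)\le\frac{2\pi}{ev}.\qquad∎$$

## References

Result numbers in [1], [2], and [6] refer to the arXiv versions.

[1] L. Xie, L. Li, J. Chen, L. Yu, and Z. Zhang, "Gaussian rate-distortion-perception coding and entropy-constrained scalar quantization," *IEEE Trans. Commun.*, vol. 74, 2026; arXiv:2409.02388.

[2] L. Xie, L. Li, J. Chen, and Z. Zhang, "Output-constrained lossy source coding with application to rate-distortion-perception theory," *IEEE Trans. Commun.*, vol. 73, no. 3, 2025; arXiv:2403.14849.

[3] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[4] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

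[5] A. B. Wagner, "The rate-distortion-perception tradeoff: The role of common randomness," arXiv:2202.04147.

[6] X. Qu, J. Chen, L. Yu, and X. Xu, "Rate-distortion-perception theory for the quadratic Wasserstein space," *IEEE Trans. Inf. Theory*, vol. 71, no. 11, 2025; arXiv:2504.17236.

[7] J. Chen and A. Khisti, "An overview of rate-distortion-perception theory," arXiv:2609.15580.

[8] D. Freirich, T. Michaeli, and R. Meir, "A theory of the distortion-perception tradeoff in Wasserstein space," in *Proc. NeurIPS*, 2021.

[9] C. Ling and J.-C. Belfiore, "Achieving AWGN channel capacity with lattice Gaussian coding," arXiv:1302.5906.

[10] L. Liu, S. Lyu, C. Ling, and B. Bai, "On the quantization goodness of polar lattices," arXiv:2405.04051.

[11] F. P. Calmon, Y. Polyanskiy, and Y. Wu, "Strong data processing inequalities for input constrained additive noise channels," arXiv:1512.06429.

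[12] E. Carneiro, A. Chirre, and M. B. Milinovich, "Bandlimited approximations and estimates for the Riemann zeta-function," arXiv:1710.10362.

[13] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, no. 4, 2009.

[14] Jiafeng Chen and Y. Wu, "Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070.

[15] F. Bolley and C. Villani, "Weighted Csiszár-Kullback-Pinsker inequalities and applications to transportation inequalities," *Ann. Fac. Sci. Toulouse Math.*, vol. 14, no. 3, 2005.
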